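# Choosing a Mesh for No-Regret Learning in Convex Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-element regret connects deterministic learning on a polytope to correlated equilibrium. Its definition begins by triangulating the polytope, and the choice of triangulation has received little attention. We show that this choice determines how fast one can learn. For every triangulation of the regular $p$-gon, and every horizon $T$ beyond a polynomial in $p$, the minimax finite-element regret is, up to logarithmic factors, the square root of $T$ times the sum of the squared edge lengths. On one triangulation it is $\Theta(\min\{T,\sqrt{pT}\})$ at every horizon, while on another triangulation of the same polygon it is $O(\sqrt{T\log T})$. We also show that every polytope in $\mathbb R^d$ has a triangulation with regret $\tilde O(T^{d/(d+2)})$, however many corners it has. This last result improves the $\tilde O(T^{(d+1)/(d+3)})$ bound known for swap regret with linear losses.

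## 1. Introduction

An agent in a repeated convex game often has very many pure strategies, arranged as the corners of a low-dimensional polytope. We would like such an agent to learn at a speed governed by the dimension $d$, and not by the number of corners $p$.

Gordon, Greenwald, and Marks (2008) proposed a learner for this setting. It cuts the polytope into a mesh of simplices and competes against all transformations that are affine on each simplex. They call the resulting performance measure *finite-element regret*. The learner is deterministic, and if all players round their actions to random corners of the enclosing simplices, the empirical distribution of play approaches the set of correlated equilibria. With gradient descent (Zinkevich, 2003) as its subroutine, the learner has regret $O(\sqrt{pT})$ on every mesh. Does it matter, then, which mesh we use?

To our knowledge this question has not been studied, since later work mostly dispenses with the mesh. Mansour et al. (2022) decompose actions into corners in hindsight, and Zhang et al. (2024) let the learner output an arbitrary distribution. For such unrestricted learners, Dagan et al. (2024) and Peng and Rubinstein (2024) nearly remove the dependence of swap regret on $p$, at the price of a rate $T^{1-o(1)}$. Fishelson et al. (2025) obtain $\tilde O(T^{(d+1)/(d+3)})$, the best bound we know for general polytopes of fixed dimension. The rate $\tilde O(\sqrt T)$ is known for binary outcomes (Hu & Wu, 2024) and for convex losses on an interval (Hu et al., 2026). The multidimensional forecasters of Rivkin et al. (2026) have bounds that grow with the number of actions. In the other direction, the classical $\sqrt{pT}$ lower bounds (Blum & Mansour, 2007; Ito, 2020) concern the simplex, which has dimension $p-1$ and only one mesh.

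In this work, we show that the mesh matters already in the plane. Let $h_v$ be the length of the longest mesh edge at corner $v$, and let $H=\sum_v h_v^2$. For *every* mesh of the regular $p$-gon, the minimax regret is $\sqrt{HT}$ up to logarithmic factors, once $T$ exceeds a polynomial in $p$ (Thms. 2 and 7). The quantity $H$ ranges from order $1$ to order $p$. On a zigzag mesh, every deterministic learner can be forced to suffer linear regret for $p$ rounds (Thm. 6).

We also show that a good mesh always exists. Every polytope has a single mesh with regret $O(T^{d/(d+2)}\log^3T)$ for all $T\ge2$, with a constant depending only on $d$ (Thm. 4). So a learner confined to this mesh beats the previous bound for unrestricted learners.

## 2. The General Algorithm

Let $B$ be the Euclidean unit ball in $\mathbb R^d$, $d\ge2$. Let $A\subseteq B$ be a full-dimensional polytope with corner set $V$, $|V|=p$. A **mesh** $M$ is a face-to-face triangulation of $A$ with vertex set $V$. We write $K_v(a)$ for the **barycentric coordinate** of $a\in A$ at $v$. Thus $K(a)$ is a probability vector supported on a simplex of $M$, it has mean $a$, and it depends continuously on $a$.

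A **field** is a map $f:V\to\mathbb R^d$, extended to $A$ by $f(a)=\sum_vK_v(a)f(v)$. It is **feasible** if $v+f(v)\in A$ for all $v$. The finite-element transformations are exactly the maps $a\mapsto a+f(a)$ with $f$ feasible.

In round $t$ the learner picks $a_t\in A$, observes $y_t\in B$, and gains $y_t\cdot a_t$. Its **finite-element regret** is
$$\rho_T=\max_{f\text{ feasible}}\ \sum_{t=1}^T y_t\cdot f(a_t).$$
The **minimax regret** $R_T(M)$ is the infimum, over deterministic learners who know $T$, of the worst-case value of $\rho_T$. Our upper bounds extend to convex 1-Lipschitz losses by the usual linearization.

The feasible fields form a convex set of diameter at most $2\sqrt p$, and $f\mapsto y_t\cdot f(a_t)$ is 1-Lipschitz. So the algorithm of Gordon et al. (2008), with gradient descent and exact fixed points, gives
$$R_T(M)\le2\min\{T,\sqrt{pT}\}.\tag{1}$$

To do better we keep one subroutine per corner, as they and Blum and Mansour (2007) do, but make two changes. Each corner gets its own learning rate, and the fixed-point step is charged for the second moments of the subroutines it uses.

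Fix a maximal $1/T$-separated subset $W\subseteq V$. By comparing volumes,
$$\ln|W|\le L:=\min\{\ln p,\ d\ln(3T)\}.$$
The algorithm is shown in Fig. 1.

> Given $U\subseteq V$ and rates $\eta_v\in(0,\frac12]$ for $v\in U$, let each $\pi_v$ be uniform on $W$.
>
> For $t=1,\dots,T$:
>
> 1. For $v\in U$, set $f_t(v)=\mathbb E_{w\sim\pi_v}(w-v)$ and $s_t(v)=\mathbb E_{w\sim\pi_v}|w-v|^2$. Set $f_t=0$ off $U$.
> 2. Among points $a$ with $K(a)$ supported on $U$, play a minimizer $a_t$ of
> $$J_t(a)=|f_t(a)|+\sum_{v\in U}K_v(a)\,\eta_v\,s_t(v).$$
> 3. Observe $y_t$. Multiply each $\pi_v(w)$ by $\exp\big(\eta_vK_v(a_t)\,y_t\cdot(w-v)\big)$ and renormalize.

*Figure 1.* The penalized fixed-point algorithm.

Step 2 requires one small convex program per simplex. To bound its value, we exhibit a good action for each possible forecast $\mu$ of $y_t$. Forecasts play a similar role in the work of Kakade and Foster (2008) and Farina and Perdomo (2026); here they appear only in the analysis. A **response** is a correspondence $\Gamma$ with closed graph that assigns to each $\mu\in B$ a nonempty convex subset of $A$.

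**Theorem 1** *Suppose $\Gamma$ is a response such that, whenever $a\in\Gamma(\mu)$, the vector $K(a)$ is supported on $U$ and*
$$\sum_{v\in U}K_v(a)\max_{w\in V}\big[\mu\cdot(w-v)+\eta_v|w-v|^2\big]\le\epsilon.\tag{2}$$
*Then the algorithm of Fig. 1 guarantees $\rho_T\le1+\epsilon T+L\sum_{v\in U}1/\eta_v$.*

PROOF: The exponents in Step 3 lie in $[-1,1]$, where $e^x\le1+x+x^2$. Applying this inequality to the normalizing constants, and using $K_v^2\le K_v$, gives the standard second-order bound (cf. Cesa-Bianchi et al., 2007): for $v\in U$ and $w\in W$,
$$\sum_tK_v(a_t)\,y_t\cdot(w-v)\le\frac L{\eta_v}+\sum_tK_v(a_t)\big[y_t\cdot f_t(v)+\eta_vs_t(v)\big].\tag{3}$$
Some optimal transformation sends corners to corners. Moving its images into $W$ changes its total gain by at most $1$. Summing (3) over $v$ therefore yields
$$\rho_T\le1+L\sum_{v\in U}\frac1{\eta_v}+\sum_tJ_t(a_t).$$

Now apply Kakutani's theorem on $B\times A$ to the correspondence
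$$(\mu,a)\mapsto\Big(\arg\max_{\mu'\in B}\mu'\cdot f_t(a)\Big)\times\Gamma(\mu).$$
We obtain $\mu$ and $a\in\Gamma(\mu)$ with $|f_t(a)|=\mu\cdot f_t(a)$. For this pair,
$$J_t(a)=\sum_{v\in U}K_v(a)\,\mathbb E_{w\sim\pi_v}\big[\mu\cdot(w-v)+\eta_v|w-v|^2\big]\le\epsilon.$$
Hence $J_t(a_t)\le\epsilon$. □

## 3. Specific Algorithms

We use Thm. 1 twice: first for a mesh that is given to us, and then for a mesh that we design.

**Inscribed Polytopes** Define the **energy** of a mesh as $H=\sum_vh_v^2$, where $h_v$ is the length of the longest mesh edge at $v$.

**Theorem 2** *Suppose $0\in A$ and all corners of $A$ lie on the unit sphere. Then every mesh of $A$ satisfies $R_T(M)\le1+4\sqrt{LHT}$.*

PROOF: Let $\delta=\sqrt{LH/T}$. If $\delta>1/2$, the claim follows from (1). Otherwise take
$$U=\{v:h_v^2\ge\delta\},\qquad\eta_v=\frac\delta{2h_v^2},\qquad\Gamma(\mu)=\arg\max_{a\in A}\big[\mu\cdot a+\delta\ln(1-|a|^2)\big].$$
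The objective is concave in $a$, continuous in $\mu$, and jointly upper semicontinuous, so $\Gamma$ is a response.

Let $a\in\Gamma(\mu)$, $q=1-|a|^2>0$, and $\lambda=\delta/q$. First-order optimality gives
$$(\mu-2\lambda a)\cdot(w-a)\le0\qquad\forall w\in A.\tag{4}$$
We claim $q\ge\delta$. This is clear if $|a|<1/2$. Otherwise (4) with $w=0$ gives $2\lambda|a|^2\le|a|$, so $\lambda\le1$.

Since the corners are unit vectors, $q=\sum_uK_u(a)|u-a|^2$. If $K_v(a)>0$, it follows that
$$q\le\sum_uK_u(a)|u-v|^2\le h_v^2.$$
Thus $v\in U$ and $\eta_v\le\lambda/2$.

For any corner $w$ we have $2a\cdot(w-v)=|v-a|^2-|w-a|^2$ and $|w-v|^2\le2|v-a|^2+2|w-a|^2$. Together with (4), these give
$$\mu\cdot(w-v)+\eta_v|w-v|^2\le(\mu-2\lambda a)\cdot(a-v)+2\lambda|v-a|^2.$$
Under $K(a)$, the right side averages to $2\lambda q=2\delta$. So Thm. 1 gives $\rho_T\le1+2\delta T+2LH/\delta$, as required. □

For example, take a regular polygon, inscribe a nearly equilateral triangle, and repeatedly split each remaining arc at a middle corner. Level $i$ of this **bisection mesh** adds $O(2^i)$ corners, each with $h_v=O(2^{-i})$. So $H=O(1)$, and the regret is $O(\sqrt{T\log T})$ uniformly in $p$.

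**Arbitrary Polytopes** A general polytope has flat parts, where a small change in $\mu$ moves the best action a long way. We will serve these parts with a few corners, and reserve larger sets of corners for the curved parts. Hu et al. (2026) use a related multiscale idea on the interval. Our corners come from the surface of $A+B$, following the polytope approximations of Bronshteyn and Ivanov (1975); tradeoffs between the size and number of caps also appear in Arya et al. (2022). In the rest of this section, constants depend only on $d$.

We need two standard facts.

- For every probability measure on $\mathbb R^d$ and every $j\ge1$, some $O(j2^j)$ points of its support meet every closed halfspace of measure at least $2^{-j}$ (Haussler & Welzl, 1987).
- For every ordering of $V$ there is a mesh, the **placing mesh**, in which the convex hull of each initial segment is triangulated by a subcomplex (De Loera et al., 2010, Sec. 4.3).

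For $\mu\in B$ and $\delta\in(0,1]$, define
$$\operatorname{gap}(a)=\max_{x\in A}\mu\cdot(x-a),\qquad Q=\{a\in A:\operatorname{gap}(a)\le\delta\},\qquad D=\max\{\operatorname{diam}Q,\sqrt\delta\}.$$
Let $a^*\in A$ be a point of gap zero.

**Lemma 3** *There are a constant $C_0\ge2$ and nonempty sets $V_1\subseteq V_2\subseteq\dots\subseteq V$, with $|V_j|=O(j2^j)$, such that for all $\mu$ and $\delta$ the following holds. If $D\delta^{d/2-1}\ge C_02^{-j}$, then $V_j$ contains a corner of gap less than $\delta$.*

PROOF: For each $j$, apply the first fact to normalized surface area on $\partial(A+B)$. Project each resulting point to its nearest point in $A$, and write that point as a convex combination of at most $d+1$ corners. Let $V_j$ collect the corners obtained at levels $1,\dots,j$.

The case $\mu=0$ is trivial. Otherwise put $n=\mu/|\mu|$ and $\omega=\min\{1,\delta/|\mu|\}\ge\delta$, and consider the halfspace
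$$G=\{z:\mu\cdot z\ge\mu\cdot a^*+|\mu|-\delta/2\}.$$
A point of $G\cap\partial(A+B)$ is at distance $1$ from its projection to $A$. That projection therefore has gap at most $\delta/2$, and so does one of its corners. The total area of $\partial(A+B)$ is at most that of $\partial(2B)$. So it suffices to show that $G\cap\partial(A+B)$ has area $\Omega(D\delta^{d/2-1})$.

Let $Q'=a^*+(Q-a^*)/4$ and $B'=\{b\in B:n\cdot b\ge1-\omega/4\}$. Then $Q'+B'\subseteq G\cap(A+B)$. From any point of this set, moving in direction $n$ leads to $G\cap\partial(A+B)$. So the area in question is at least the volume of the projection of $Q'+B'$ to $n^\perp$.

Let $D'$ be the diameter of the projection of $Q$. The projection of $Q'+B'$ contains the sum of a segment of length $D'/4$ and a ball of radius $\sqrt\omega/2$. Its volume is therefore $\Omega\big((D'+\sqrt\omega)\,\omega^{d/2-1}\big)$. Finally, $Q$ has width at most $2\omega$ in direction $n$, so $D\le2(D'+\sqrt\omega)$. Since $\omega\ge\delta$, the claim follows. □

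**Theorem 4** *Every polytope $A\subseteq B$ has a mesh $M$ such that $R_T(M)=O(T^{d/(d+2)}\log^3T)$ for all $T\ge2$.*

PROOF: List $V_1$ first, then $V_2\setminus V_1$, and so on, followed by any remaining corners. Let $M$ be the placing mesh for this order. It does not depend on $T$.

Set $\delta=T^{-2/(d+2)}$, and let $j(\mu)$ be the least $j$ for which $V_j$ contains a corner of gap less than $\delta$. Then
$$D\delta^{d/2-1}\le2C_0\,2^{-j(\mu)}.\tag{5}$$
For $j(\mu)\ge2$ this follows from Lemma 3 and minimality, and for $j(\mu)=1$ it follows from $D\le2$. Since $D\ge\sqrt\delta$, we get $j^*:=\max_\mu j(\mu)=O(\log T)$.

Let $U=V_{j^*}$. To a corner that first appears in $V_i$, assign the rate $\eta_v=2^i\delta^{d/2}/(4C_0)$. By (5), every $v\in V_{j(\mu)}$ has $\eta_v\le\delta/(2D)\le1/2$. Also
$$\sum_{v\in U}\frac1{\eta_v}=O\Big(\sum_{i\le j^*}i\,\delta^{-d/2}\Big)=O(\delta^{-d/2}\log^2T).$$

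Define $\Gamma(\mu)=Q\cap\operatorname{conv}V_{j(\mu)}$. This set is nonempty and convex. The graph of $\Gamma$ is closed because $j(\mu')\le j(\mu)$ for all $\mu'$ near $\mu$. By the placing property, $K(a)$ is supported on $V_{j(\mu)}$ for each $a\in\Gamma(\mu)$.

It remains to check (2). For $w\in A$, the point $a^*+(w-a^*)\,\delta/(\delta+\operatorname{gap}(w))$ lies in $Q$. Hence $|w-a^*|\le D(1+\operatorname{gap}(w)/\delta)$. For $v\in V_{j(\mu)}$, using $|w-v|\le2$, we obtain
$$\eta_v|w-v|^2\le\frac\delta D|w-v|\le2\delta+\operatorname{gap}(w)+\operatorname{gap}(v).$$
Since $\mu\cdot(w-v)=\operatorname{gap}(v)-\operatorname{gap}(w)$, the left side of (2) is at most $2\delta+2\operatorname{gap}(a)\le4\delta$. Thm. 1 now gives $\rho_T=O(\delta T+\delta^{-d/2}\log^3T)$. □

## 4. Lower Bounds

A deterministic learner succeeds by finding fixed points (Hazan & Kale, 2007), that is, zeros of feasible fields. Our adversary draws a random feasible field and reveals it gradually. We arrange that its conditional mean vanishes only where new information is arriving. The learner then pays either for missing the zero or for its ignorance at the zero.

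### 4.1. The General Adversary

Let $f$ be a random feasible field, determined by finitely many random choices. These are revealed in $N$ stages. Stage $j$ reveals some choices, possibly none, and then a fair sign $\sigma_j$ independent of everything revealed earlier. Let $\mathcal F_j$ be the information preceding $\sigma_j$, and define fields $m_j,\Delta_j$ by
$$\mathbb E[f\mid\mathcal F_j,\sigma_j]=m_j+\sigma_j\Delta_j.$$

We also allow small perturbations, which move the zero from place to place. Nonrandom fields $g_1,\dots,g_N$ are **steering fields** if $N(g_j-g_{j+1})$ is feasible for every $j$, where $g_{N+1}=0$. We pay for them with the threat of stopping early, a device used for calibration by Qiao and Valiant (2021).

**Lemma 5** *Let $N\le T$ and $k=\lfloor\sqrt{T/N}\rfloor$. Suppose there are steering fields $g_j$ and $\mathcal F_j$-measurable numbers $\beta_j\ge0$ such that*
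$$k\,|m_j(a)+x\Delta_j(a)+g_j(a)|+|\Delta_j(a)|\ge\beta_j\qquad\forall a\in A,\ x\in[-1,1].\tag{6}$$
*Then $R_T(M)\ge\frac k8\sum_j\mathbb E\beta_j$.*

PROOF: Generate $\sigma_j$ as the endpoint of a fresh fair random walk that starts at $0$, takes steps $\pm1/k$, and is absorbed at $\pm1$. Play one round with each step, up to a limit of $k^2$ rounds. If the walk is still running, finish it without play. After the last stage, pad the sequence with zero vectors.

Suppose the walk is at $x$, the learner plays $a$, and the next step is $\xi/k$. Put $G=m_j(a)+x\Delta_j(a)+g_j(a)$ and $\Delta=\Delta_j(a)$, and choose
$$y=\tfrac12\big(G/|G|+\xi\Delta/|\Delta|\big),$$
reading $0/0$ as $0$. Given the past and $\xi$, the mean of $f(a)+g_j(a)$ is $G+\xi\Delta/k$. So, given the past, the mean of $y\cdot(f(a)+g_j(a))$ is
$$\tfrac12(|G|+|\Delta|/k)\ge\beta_j/(2k).$$

The number $n_j$ of rounds in stage $j$ is independent of $\mathcal F_j$. Let $\theta$ be the probability of absorption within $k^2$ steps. Clearly $\mathbb En_j\ge k^2(1-\theta)$. Optional stopping for the squared walk gives $\mathbb En_j\ge k^2\theta$. Thus $\mathbb En_j\ge k^2/2$, and
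$$\mathbb E\sum_j\ \sum_{t\in\text{stage }j}y_t\cdot\big(f(a_t)+g_j(a_t)\big)\ge\frac k4\sum_j\mathbb E\beta_j.$$

Suppose the learner guarantees $\rho_T\le R$. Then $\rho_t\le R$ for all $t\le T$, since any prefix may be continued with zeros. The terms involving $f$ sum to at most $R$. If stage $j$ ends at round $t_j$, the other terms sum to
$$\sum_j\sum_{t\le t_j}y_t\cdot(g_j-g_{j+1})(a_t)\le N\cdot\frac RN.$$
So $2R\ge\frac k4\sum_j\mathbb E\beta_j$. □

For the rest of this section, $A$ is the regular $p$-gon inscribed in the unit circle, and all constants are absolute. Taking $N=1$, $g_1=0$, and $f(v)=(\sigma_1/2,0)-v$ gives $R_T(M)\ge\sqrt T/32$ for every mesh. We may therefore assume in the proofs below that $p$ is large.

### 4.2. The Zigzag Mesh

Write the corners as $v_i=(-\cos\frac{2\pi i}p,\sin\frac{2\pi i}p)$. The triangles of the **zigzag mesh** are the consecutive triples in the list $v_0,v_1,v_{-1},v_2,v_{-2},\dots$ of all $p$ corners.

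**Theorem 6** *For all $p\ge3$ and $T\ge1$, the zigzag mesh has $R_T(M)=\Theta(\min\{T,\sqrt{pT}\})$.*

PROOF: The upper bound is (1). For the lower bound, assume $p\ge100$ and let $N=\min\{T,\lfloor p/50\rfloor\}$. Call each vertical edge $\{v_i,v_{-i}\}$ a column. There are $N+1$ consecutive columns with abscissas in $[-\frac14,0]$. Number them $1,\dots,N+1$ from left to right.

Draw independent fair signs $\sigma_1,\dots,\sigma_{N+2}$, and let $f=F/14$, where $F$ is as follows.

| Corner $w$ | $F(w)$ |
|---|---|
| left of column $1$ | $(0.9,0)-w$ |
| top of column $i$ | $(-7,-14)$ if $\sigma_i=\sigma_{i+1}=+1$; otherwise $(1,-1)$ |
| bottom of column $i$ | $(-7,14)$ if $\sigma_i=\sigma_{i+1}=-1$; otherwise $(1,1)$ |
| right of column $N+1$ | $(-0.9,0)-w$ |

The polygon contains the disc of radius $0.9$ about the origin. For a top corner $w$, both $w+(-\frac12,-1)$ and $w+(\frac12,-\frac12)$ lie in this disc, and the bottom corners are symmetric. So $f$ is feasible.

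Stage $j$ reveals $\sigma_j$. Let $F^\pm$ be the conditional mean of $F$ given $\sigma_1,\dots,\sigma_{j-1}$ and $\sigma_j=\pm1$. We claim that $\max_\pm|F^\pm(a)|\ge1/6$ for every $a\in A$.

*Left of column $j$.* Suppose $a$ lies between columns $i-1$ and $i$, where $i\le j$; for $i=1$ this means anywhere left of column $1$. By the table, $(3,-2\sigma_i)\cdot F\ge0.7$ at every corner of this region, whatever the other signs are. Since $\sigma_i$ is known, $|F^+(a)|\ge0.7/\sqrt{13}>1/6$.

*Right of column $j+1$.* The first coordinate of $F^+$ is $\frac34-\frac74=-1$ on columns $j+1,\dots,N+1$. It is at most $-0.65$ at corners farther right.

*Between columns $j$ and $j+1$.* Let $\lambda$ be the barycentric weight on column $j$. If $\lambda\le1/4$, the first coordinate of $F^+(a)$ is at most $\lambda-(1-\lambda)\le-1/2$. Otherwise, consider the second coordinate of $F^+-F^-$. It equals $-13/2$ at both ends of column $j$ and vanishes on column $j+1$. So $\max_\pm|F^\pm(a)|\ge13/16$.

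This proves the claim, which says that $\max_\pm|m_j(a)\pm\Delta_j(a)|\ge1/84$. Since $|m_j\pm\Delta_j|\le|m_j+x\Delta_j|+2|\Delta_j|$, condition (6) holds with $g_j=0$ and $\beta_j=1/168$. Lemma 5 gives $R_T(M)=\Omega(kN)=\Omega(\sqrt{NT})$. □

### 4.3. Arbitrary Meshes

**Theorem 7** *There is a constant $C$ such that, for every mesh $M$ of the regular $p$-gon and every $T\ge p^C$,*
$$\frac{\sqrt{HT}}{C\ln p}\le R_T(M)\le C\sqrt{HT\ln p}.$$

The upper bound is Thm. 2. For the lower bound, we drive the learner through many edges of similar length, one at a time. The difficulty is that the field used near one edge could create a zero far away, by way of a long triangle. We prevent this by choosing the edges with care, and by making the mean field in unvisited regions point toward the current one.

PROOF: Put $e(t)=(\cos\frac{2\pi t}p,\sin\frac{2\pi t}p)$ and $\tau(t)=e(t+p/4)$, so that
$$\tau(t)\cdot e(c)=\sin\frac{2\pi(c-t)}p.$$
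We identify the corner $e(w)$ with the integer $w$ modulo $p$.

*Step 1: choosing edges.* Some mesh triangle contains the origin. Its corners split the circle into three closed arcs, each at most a semicircle, and every mesh edge has both ends in one arc. The **span** of an edge is the difference of its indices along that arc.

Assign to each corner a longest incident edge. Assigned edges of span at most $4$ contribute $O(1/p)$ to $H$, while the central triangle ensures $H\ge6$. By pigeonholing, we find an arc, indexed $0,\dots,P$ with $P\le p/2$, a power of two $r$ with $8\le r<p$, and $N_0$ corners whose assigned edges lie in that arc and have span in $(r/2,r]$, such that
$$N_0(r/p)^2=\Omega(H/\log p).$$

Say that such an edge $\{u<v\}$ is **centered** at an integer $c$ if $u\le c-r/8$ and $v\ge c+r/8$. Its ends then lie in the **zone** $[c-r,c+r]$. Each edge is centered at between $r/4$ and $r$ consecutive integers. So, for some residue class modulo $3r$, at least $N_0/12$ of our corners have their edges centered at members of that class. Call these corners **marked**. Losing another factor $O(\log p)$ in their number, retain only zones whose counts of marked corners are positive and within a factor $2$ of one another. List these zones as $Z_1<\dots<Z_m$.

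If $m<7$, keep just one zone. Otherwise, note that $Z_2,\dots,Z_{m-1}$ lie strictly inside the arc, so all their mesh neighbors lie in $[0,P]$. For $2\le i\le m-2$, the mesh cannot contain both an edge from $Z_i$ to a corner beyond $Z_{i+1}$ and an edge from $Z_{i+1}$ to a corner before $Z_i$, since these would cross. Reversing the indices if necessary, at least $(m-3)/2$ of the zones $Z_2,\dots,Z_{m-2}$ have no neighbor beyond the next zone. Keep every other one of these, which leaves at least $m/7$ zones.

From now on, "zone" means a kept zone. The number $N$ of marked corners belonging to these zones satisfies
$$N(r/p)^2=\Omega(H/\log^2p).\tag{7}$$
If there is more than one zone, we also have:

$(*)$ *All zones lie in $(0,P)$. Every mesh neighbor of a zone lies in $[0,P]$ and precedes all later zones.*

*Step 2: the random field.* Turn each zone **on** independently with probability $1/9$. Give each marked corner an independent fair sign $\sigma_w$, and put $\sigma_w=0$ at other corners. Set $f=0$ outside the zones. For $w$ in the zone with center $c$, set
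$$f(w)=\begin{cases}-(1+\sigma_w/2)\,\big(e(w)\cdot\tau(c)\big)\,\tau(c)&\text{if the zone is on,}\\ e(c-2r)-e(w)&\text{if it is off.}\end{cases}$$
In the first case, $e(w)+f(w)$ lies between $e(w)$ and its mirror image $e(2c-w)$. So $f$ is feasible.

There is one stage per marked corner, which reveals that corner's sign. We visit the zones in increasing order, revealing whether a zone is on just before its first sign. The assigned edges in a zone are nested, since they do not cross and all surround its center. We visit them from outermost to innermost.

Fix a stage $j$, with center $c$ and assigned edge $\{u<v\}$. Let $F=m_j+x\Delta_j$ with $|x|\le1$. Then:

(a) If the current zone is on, its corners have $F(w)=-\alpha_w(e(w)\cdot\tau(c))\tau(c)$ with $\alpha_w\in[\frac12,\frac32]$.

(b) In an earlier zone with center $c'$, we have $F(w)\cdot e(c')\le0$.

(c) In a later zone, we have $F(w)\cdot e(c)\ge0$.

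Claims (a) and (b) follow directly from the definition of $f$. For (c), let the later zone have center $c'$, and put $\gamma=2\pi(c'-c)/p$ and $\theta=2\pi r/p$. Then $3\theta\le\gamma\le\pi-\theta$, and
$$\begin{aligned}F(w)\cdot e(c)&\ge\tfrac89\cos(\gamma-2\theta)+\tfrac19\cos(\gamma+\theta)-\cos(\gamma-\theta)\\&=2\sin(\gamma-\tfrac{3\theta}2)\sin\tfrac\theta2-\tfrac29\sin(\gamma-\tfrac\theta2)\sin\tfrac{3\theta}2.\end{aligned}$$
Because $\sin z/z$ decreases on $(0,\pi]$, each sine in the second product is at most three times its counterpart in the first. This proves (c).

*Step 3: steering.* In the same stage, represent corners by integers in $[c-p/2,c+p/2)$. Let $s(w)$ be $0$ at $u$ and $v$, $-1$ strictly between them, and $+1$ elsewhere. Define
$$b_j(w)=\begin{cases}\tau(c-s(w))&\text{if }w\le c,\\ \tau(c+s(w)+p/2)&\text{if }w>c.\end{cases}$$
In both cases,
$$b_j(w)\cdot e(c)=s(w)\sin(2\pi/p).\tag{8}$$

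Both $c-u$ and $v-c$ lie in $[1,p/2-1]$. Checking the three values of $s(w)$ then shows that $b_j(w)=\tau(w+t_j)$ with $1\le t_j\le p/2-1$. The two sides of the polygon leave $w$ in directions $\tau(w+\frac12)$ and $\tau(w+\frac p2-\frac12)$, and have length $2\sin(\pi/p)$. By the law of sines,
$$b_j(w)=X_j\big(e(w+1)-e(w)\big)+Y_j\big(e(w-1)-e(w)\big)$$
with $X_j,Y_j\in[1,p^2]$. Moreover, $Y_j/X_j$ is an increasing function of $t_j$.

For a fixed corner $w$, the sequence $t_1,\dots,t_N$ splits into $O(1)$ monotone runs. Indeed, during zones not containing $w$ we have $s(w)=1$, so $t_j$ increases with $c$ except when $c$ passes $w$ or its antipode. Each of these happens at most once. During the zone containing $w$, the center is fixed and $s(w)$ is nondecreasing.

Still for fixed $w$, define
$$\epsilon_1=p^{-4},\qquad\epsilon_{j+1}=\epsilon_j\min\{X_j/X_{j+1},\ Y_j/Y_{j+1}\},\qquad g_j(w)=\epsilon_jb_j(w).$$
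The coefficients $\epsilon_jX_j$ and $\epsilon_jY_j$ are nonincreasing and at most $p^{-2}$. So $g_j(w)-g_{j+1}(w)$ is a nonnegative combination of the two sides, with total coefficient at most $2p^{-2}\le1/N$. Hence the $g_j$ are steering fields.

Within a monotone run, the minimum is always attained by the same coordinate, so the product telescopes. Thus each run, and each step between runs, shrinks $\epsilon_j$ by a factor of at most $p^2$. For some constant $C_1$ we conclude that
$$p^{-C_1}\le|g_j(w)|\le p^{-2}.$$

*Step 4: verifying (6).* Let $\beta_j=r/(32p)$ if the current zone is on, and $\beta_j=0$ otherwise. Only the first case needs proof. Put $\kappa=p^{-C_1}\sin(2\pi/p)$ and $G=F+g_j$. For $C$ large enough, $T\ge p^C$ implies $k\ge p^2/\kappa$. So (6) holds at once unless
$$|G(a)|<\kappa p^{-2}.\tag{9}$$
Assume (9), and consider a triangle containing $a$.

Suppose the triangle touches an earlier zone, and let $c'$ be the center of the earliest one it touches. By $(*)$, each of its corners lies in $[0,c-r)$, and belongs either to that zone or to none. All three therefore have $b_j=\tau(c-1)$. By (b), $G(a)\cdot e(c')\le-\kappa$, contradicting (9).

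So the triangle touches no earlier zone. It also lies on one side of the mesh edge $\{u,v\}$. By (a), (c), and (8), the quantity $G(w)\cdot e(c)$ vanishes at $u$ and $v$. At the triangle's other corners it has a common sign and magnitude at least $\kappa$. Hence (9) gives
$$K_u(a)+K_v(a)\ge1-p^{-2}.$$

For $w\in\{u,v\}$, put $z_w=K_w(a)\,|e(w)\cdot\tau(c)|$. Both $c-u$ and $v-c$ lie in $[r/8,\ p/2-r/8]$, so $|e(w)\cdot\tau(c)|\ge r/(2p)$. Therefore
$$z_u+z_v\ge(1-p^{-2})\frac r{2p}.$$
On the other hand, the component of (9) along $\tau(c)$, together with $|F|\le2$ and $|g_j|\le p^{-2}$, gives
$$|\alpha_uz_u-\alpha_vz_v|\le4p^{-2}.$$
So each of $z_u,z_v$ is at most three times the other plus $8p^{-2}$. For large $p$, both are then at least $r/(16p)$.

The field $\Delta_j$ is supported on this stage's marked corner $w\in\{u,v\}$, and $|\Delta_j(a)|=z_w/2\ge\beta_j$. This proves (6).

Finally, $\mathbb E\beta_j=r/(288p)$. Lemma 5 and (7) give
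$$R_T(M)=\Omega(\sqrt{NT}\,r/p)=\Omega(\sqrt{HT}/\log p).\qquad\square$$

Some polynomial condition on $T$ is necessary, since $H$ can have order $p$ while $R_T\le2T$.

The theorem lets us read off the regret of a mesh from its edge lengths. The **fan**, which joins one corner to all the others, has $H=\Theta(p)$, so at long horizons it is nearly as bad as the zigzag. On average, meshes fall between the extremes.

**Corollary 8** *For $T\ge p^C$, the root mean square of $R_T(M)$ over all meshes of the regular $p$-gon is $p^{1/4}\sqrt T$, up to factors logarithmic in $p$.*

PROOF: Let $E$ be the sum of the squared edge lengths. Clearly $H\le2E$. Removing corners of degree at most two, one at a time, charges at most two incident edges to each corner, so $E\le2H$.

In a uniformly random mesh, a chord of span $s\le p/2$ appears with probability
$$\mathrm{Cat}_{s-1}\mathrm{Cat}_{p-s-1}/\mathrm{Cat}_{p-2}=\Theta(s^{-3/2}),$$
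where $\mathrm{Cat}_n$ is the $n$th Catalan number. There are $\Theta(p)$ such chords, each of length $\Theta(s/p)$. Summing over $s$ gives $\mathbb EH=\Theta(\sqrt p)$. Now apply Thm. 7. □

## 5. Regret and Equilibria

To reach correlated equilibrium, Gordon et al. (2008) compute $a_t$ deterministically and play a corner $v_t$ drawn from $K(a_t)$. The **swap regret** of the resulting play is $\sup_{\phi:A\to A}\sum_ty_t\cdot(\phi(v_t)-v_t)$.

**Proposition 9** *Suppose a learner computes $a_t$ deterministically from $y_1,\dots,y_{t-1}$ and plays $v_t\sim K(a_t)$. Then its worst-case expected swap regret over fixed sequences is at least $R_T(M)$.*

PROOF: For a fixed sequence and any feasible $f$, the expected gain from the swap $v\mapsto v+f(v)$ is $\sum_ty_t\cdot f(a_t)$. □

So rounding does not repair a bad mesh, whichever deterministic subroutines are used. A good mesh, on the other hand, gives a guarantee for all convex bodies.

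**Corollary 10** *On any convex body in $B\subset\mathbb R^d$, some randomized learner has expected swap regret $O(T^{d/(d+2)}\log^3T)$, with a constant depending only on $d$. The adversary may adapt to everything except the current random draw.*

PROOF: Choose a polytope inside the body, within Hausdorff distance $1/T$ of it. Restricting the images of swaps to this polytope changes the regret by at most $1$. Run the algorithm of Thm. 4, play $v_t\sim K(a_t)$, and replace $K_v(a_t)$ by $\mathbf 1[v_t=v]$ in Step 3.

Inequality (3) then holds on every sample path, with these indicators in place of $K_v(a_t)$. After summing over $v$, the round-$t$ term on its right side has conditional expectation at most $J_t(a_t)$. Our bound on $J_t(a_t)$ holds for arbitrary distributions $\pi_v$, so the rest of the proof is unchanged. □

Suppose every player of a convex game has an action set in $B$, has multilinear payoffs with gradients in $B$, and uses this learner. After $\tilde O(\epsilon^{-(d+2)/2})$ rounds, each player's best deviation from the empirical distribution of joint play gains at most $\epsilon$ in expectation. The corresponding bound of Fishelson et al. (2025) is $\tilde O(\epsilon^{-(d+3)/2})$ rounds.

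## 6. Discussion

We have shown that finite-element regret depends strongly on the mesh. On a regular polygon, the sum of squared edge lengths determines the long-horizon minimax regret up to logarithms. The original bound (1) is tight on a bad mesh in two dimensions, and every polytope has a mesh on which the number of corners is irrelevant.

Two gaps remain. The energy bound of Thm. 2 holds in every dimension, but we have matched it only for regular polygons, and Step 1 of Thm. 7 relies on planarity. Also, the exponent $d/(d+2)$ is optimal for $d=2$, but we have not shown it to be optimal for $d\ge3$.
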